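# Singularities of the Marginal Density of a Bilinear Process with Smooth Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence rates of kernel estimators rest on smoothness of the marginal density $f$, which is seldom checked for nonlinear time series. We examine it for the stationary bilinear process $X_t=(\phi+ae_t)X_{t-1}+e_t-be_{t-1}$. We assume that $ab(1-b)(1-\phi)\ne0$, that $E\log|\phi+ae_t|<0$, and that the noise has a positive, real analytic Schwartz density, for instance a Gaussian one. Let $\kappa$ be the tail index of $X_t$. For all but countably many $b$, the density is singular along an explicit orbit $x_0,x_1,\dots$ of a Möbius map, with Hölder exponent exactly $\kappa+m+1$ at $x_m$. For the same $b$, the smallest mean integrated squared error of any kernel estimator has exact order $n^{-(2\kappa+3)/(2\kappa+4)}$. If $(b-1)(1-\phi)/b=4\cos^2\vartheta$ with $0<\vartheta<\pi/2$, then $f$ is $C^\infty$ outside a finite set when $\vartheta/\pi$ is rational, and is $C^\infty$ on no interval when $\vartheta/\pi$ is irrational.

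**AMS Classifications:** 62M10, 60E10, 60H25, 62G07.

**Keywords:** Bilinear Process, Marginal Density, Tail Index, Stationary Phase, Nowhere Smooth Density, Kernel Density Estimators.

**Short running title:** Density of a bilinear process

## 1. Introduction

The marginal density of a nonlinear time series is rarely available in closed form. It is therefore usually estimated by

$$f_n(x)=(nh_n)^{-1}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big).\tag{1.1}$$

Li, Lu and Chai obtain convergence rates of (1.1) for $v$-stable processes whose density $f$ has a bounded second derivative. One of their examples, and the one they simulate, is

$$X_t=(\phi+ae_t)X_{t-1}+e_t-be_{t-1},\tag{1.2}$$

with iid $e_t$. In this paper we ask how smooth the density of (1.2) actually is, and where it fails to be smooth. With Gaussian noise one might expect $f\in C^\infty$. We find instead that the power tail of $X_t$ reappears as a sequence of singularities at finite points, and that these points can be dense.

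We first fix the setting. The following condition is in force throughout.

**(A)** $ab(1-b)(1-\phi)\neq0$, the density of $e_t$ is a strictly positive Schwartz function, and $E\log|\phi+ae_t|<0$.

Put $D=(b-1)(1-\phi)/b$ and $r=1-D$. Let $A_k=\phi+ae_{-k}$, with density $p$, and let $Z_k=(1+aX_{-k})/b$. Then (1.2) and its stationary solution become

$$Z_k=r-A_{k+1}+A_kZ_{k+1},\qquad Z_0=\sum_{k\ge0}A_0\cdots A_{k-1}(r-A_{k+1}).\tag{1.3}$$

By convexity there is a unique $\kappa>0$ with $E|A_0|^\kappa=1$, and the series shows that $E|Z_0|^s<\infty$ for $0<s<\kappa$. On $\{Z_1\ne0\}$ the variable $Z_0$ is conditionally a nonconstant affine function of $A_0$, and on $\{Z_1=0\}$ it equals $r-A_1$. Hence it has a density $g$, and $f(x)=|a/b|\,g((1+ax)/b)$.

Fix a possibly imaginary root $\sqrt D$, and define $[0]=0$, $[1]=1$ and $[j+1]=\sqrt D\,[j]-[j-1]$. Thus $[3]=-r$.

**Definition 1.** Let $N\in\{3,4,\dots,\infty\}$ be the first $j\ge1$ with $[j]=0$. The model is *resonant* if $N<\infty$. Its *orbit* consists of the points

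$$x_m=\frac{by_m-1}{a},\qquad y_m=-\frac{[m+3]}{[m+1]},\qquad 0\le m\le N-3.\tag{1.4}$$

Equivalently, $y_0=r$ and $y_{m+1}=(ry_m-1)/(y_m-1)$. If $D<0$ or $D\ge4$, the model is nonresonant and $y_m$ has a finite nonzero limit. If $D=4\cos^2\vartheta$ with $0<\vartheta<\pi/2$, we may take $[j]=\sin j\vartheta/\sin\vartheta$, so that

$$y_m=-\cos2\vartheta-\sin2\vartheta\,\cot((m+1)\vartheta).$$

In that case the model is resonant when $\vartheta/\pi$ is rational, and otherwise the orbit is dense in $\mathbb R$.

Section 2 shows that $f$ is $C^d$ outside the first $d+1$ points of the orbit. Section 3 finds the leading singular term at $x_m$ for $m\le N-4$ and, for analytic noise densities, describes the singular set. Section 4 treats nonresonant models. It gives the decay of the characteristic function and, when the leading coefficient is nonzero, the best risk attainable by (1.1). Section 5 works out three cases. We do not determine the behaviour at the last point $x_{N-3}=-1/a$ of a resonant orbit, nor the exact exponent at a point whose leading coefficient vanishes.

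We close this section with related work. Bilinear time series models were developed by Granger and Andersen (1978). The stationary laws of simple first-order cases were studied by Wang, An and Tong (1983) and Zhang and Tong (2001). Power tails for affine recursions are due to Kesten (1973) and Goldie (1991), and Roitershtein (2007) treats Markov-dependent coefficients. Leckey (2016) gives sufficient conditions for solutions of stochastic fixed point equations to have smooth densities. We know of no earlier result that locates the singularities for (1.2) or relates their order to $\kappa$.

Our tools are classical. We use stationary phase and conormal distributions (Hörmander, 1983–85, Sections 7.7 and 18.2), Goldie's renewal theorem, an analytic continuation argument of the kind used by Buraczewski et al. (2009), and the optimal kernel of Watson and Leadbetter (1963). The new ingredient is an exact reduction of (1.3), which integrates out two noise variables at a time and gains one derivative at each step.

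## 2. Smoothness of $f(x)$ outside the Orbit

Write $\hat F(\xi)=\int F(x)e^{-i\xi x}dx$, $\langle x\rangle=(1+x^2)^{1/2}$ and $\log_-x=\max(0,-\log x)$. Fix a smooth even $\psi:\mathbb R\to[0,1]$ which is supported in $(-1,1)$ and equals $1$ on $[-\frac12,\frac12]$. An estimate containing $M$ holds for every $M$. The constant $C$ may depend on $M$ and on the orders of the derivatives involved.

For $0\le k\le N-2$, define real rational functions of $y$ by

$$W_j=\frac{[j]\,([j-1]y+[j+1])}{[2]},\qquad \rho_k=-\frac{W_{k+2}}{W_{k+1}},\qquad\theta_k=r+\frac{W_k}{W_{k+1}}.$$

Here $W_0=0$, $W_1=1$, and $W_{m+2}$ is a nonzero multiple of $y-y_m$ for $m\le N-3$.

**Lemma 1.** *(i) We have $\rho_0=r-y$, $\theta_0=r$, $\rho_{k+1}=r+\theta_k/\rho_k$ and $\theta_{k+1}=r-1/\rho_k$.*

*(ii) If $N<\infty$, then $\rho_{N-2}\equiv0$, and $\theta_{N-2}$ is a nonzero multiple of $1/W_{N-1}$.*

*(iii) At $y=y_m$, the values $W_1,\dots,W_{m+1}$ are nonzero, $\rho_m$ has a simple zero, and $\theta_m=y_m$. In particular the $y_m$ are distinct. The numbers $u_k=-[m-k]/[m-k+2]$ satisfy $u_m=0$ and*

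$$u_k\,(u_{k+1}-\theta_k(y_m))=\rho_k(y_m)\ne0,\qquad 0\le k<m.$$

**Proof.** The sequence $W_j$ is a product of two solutions of the recurrence defining $[j]$. Hence

$$W_{j+3}=-rW_{j+2}+rW_{j+1}+W_j .$$

This gives (i). It also gives $\theta_k=W_{k+3}/W_{k+1}$ wherever $W_{k+2}=0$. Since $W_N\equiv0$ and $W_{N+1}=[N+1]^2\ne0$, (ii) follows.

Next, $W_j(y_m)=[j][m+2-j]/[m+1]$, which gives the first assertions of (iii). Let $i=m-k$. Using $[2][j]=[j+1]+[j-1]$ and $[3][j]=[j+2]+[j]+[j-2]$, we find at $y_m$ that

$$\rho_k=-\frac{[k+2][i]}{[k+1][i+1]},\qquad u_{k+1}-\theta_k=\frac{[k+2][i+2]}{[k+1][i+1]}.$$

This proves the last assertion. ∎

For variables $(u,z)$ put

$$\zeta=1/z,\qquad L_k=z+(\theta_k-r)u+\rho_k-r,\qquad s_k=\rho_k+(\theta_k-u)\zeta .$$

Thus $L_0=z-y$. Apply (1.3) twice and write $(A_2,Z_2)=(u,z)$ and $\eta=\rho_k-s_k$. We obtain

$$L_k(A_0,Z_0)=\rho_k-A_1+(\theta_k-u)A_0+zA_0A_1=z(A_0-\zeta)(A_1-\eta)+s_k.\tag{2.1}$$

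By Lemma 1(i), for $k\le N-3$,

$$s_k=\rho_k\,\zeta\,L_{k+1}(u,z).\tag{2.2}$$

So the critical value of $L_k$ in two noise variables is a multiple of $L_{k+1}$. We now set up estimates that allow this to be iterated.

Fix an integer $d\geq1$. A *window* is a set $J$ with a weight $\omega\ge1$, of one of three kinds:

- (a) a bounded interval around $y_*$, with $\omega=1$;
- (b) a punctured interval around $y_*$, with $\omega=|y-y_*|^{-1}$;
- (c) a set $\{|y|>R\}$, with $\omega=|y|$.

A rational function is *regular* if each of its derivatives, including the function itself, is $O(\omega^C)$ on $J$. After shrinking $J$ this always holds, except in kind (a) when $y_*$ is a pole.

A $C^d$ function on $J$ is *tame* if its derivatives of order at most $d$ are $O(\omega^C)$. We write $F\simeq G$ if $F-G$ agrees a.e. with a tame function. A function of $(y,u,z)$ is *negligible* if it is $C^d$ in $y$ and its $y$-derivatives of order at most $d$ are $O((\omega\langle u\rangle)^C)$, uniformly in $z$. Its expectation at $(u,z)=(A_0,Z_0)$ is then tame.

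For $k\ge1$, let $\Lambda_k(s)$ be the real multiple of $s^{k-1}\log|s|$ ($k$ odd) or of $|s|^{k-1}$ ($k$ even) whose Fourier transform is $|\xi|^{-k}$ away from $0$. Put $\lambda_{k,j}(s)=\psi(s)s^j\Lambda_k(s)$. For $|\xi|\geq1$, up to an error that decreases rapidly with all its derivatives,

$$\hat\lambda_{k,j}(\xi)=(-i)^jk(k+1)\cdots(k+j-1)\,|\xi|^{-k}\xi^{-j}.\tag{2.3}$$

An *amplitude* is a smooth function $H(y,\zeta,s)$ on $J\times\mathbb R^2$ which vanishes for $|s|\ge1$ and whose derivatives of all orders are $O(\omega^C\langle\zeta\rangle^{-M})$. Define

$$\Theta=|\zeta|\,H(y,\zeta,s_k)\,\Lambda_{k+1}(s_k)\quad\text{at }(u,z)=(A_0,Z_0),\qquad T_kH(y)=E\,\Theta .$$

The logarithms are controlled as follows. For $c_0\ne0$, the set $\{u:|c_1u+c_0|\le\delta|c_0|\}$ has measure at most $C\delta$ under $\langle u\rangle^{-2}du$. Therefore

$$\int\langle u\rangle^{-2}\log_-^2|c_1u+c_0|\,du\le C(1+\log_-^2|c_0|).\tag{2.4}$$

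Put $B=r-A_1$. At $(u,z)=(A_0,Z_0)$ we have

$$z=uZ_1+B,\qquad zs_k=(\rho_kZ_1-1)u+\theta_k+\rho_kB.\tag{2.5}$$

Now $\log_-|s_k|\le\log_-|\zeta|+\log_-|zs_k|$, and $B$ has a bounded density. So (2.4) gives

$$(E\Theta^2)^{1/2}\le C(1+\log_-|\rho_k|)\,\sup_{\zeta,s}\langle\zeta\rangle^2|H(y,\zeta,s)|.\tag{2.6}$$

In the same way, $\log_-|L_k(A_0,Z_0)|$ is square integrable.

**Lemma 2.** *(i) Let $k\ge1$ and $j\ge0$, and let $\rho_k,\theta_k$ be regular. Let $\Gamma(y,u)$ be smooth, with derivatives of all orders $O((\omega\langle u\rangle)^C)$. Then there is an amplitude $H$ such that*

$$E\big[\Gamma(y,A_0)\lambda_{k,j}(L_k(A_0,Z_0))\big]\simeq T_kH .$$

*Moreover $H(y,\zeta,0)=2\pi\Gamma(y,\zeta)p(\zeta)p(\rho_k)$ if $j=0$, and $H(y,\zeta,0)=0$ if $j\ge1$.*

*(ii) Almost everywhere on $\mathbb R$ we have $g=T_0H_0+g_*$, where $\hat g_*(\xi)=O(\langle\xi\rangle^{-d-2})$. Here $H_0$ is a Schwartz function of $(y,\zeta,s)$ which vanishes for $|s|\ge1$, and $H_0(y,\zeta,0)=2\pi p(\zeta)p(\rho_0)$.*

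**Proof.** (i) Drop the index from $\rho_k,\theta_k,s_k$ and put $G=\Gamma p$. Condition on $(A_2,Z_2)=(u,z)$. By (2.1) and Fourier inversion, the conditional expectation of $\Gamma(y,A_0)e^{i\xi L_k(A_0,Z_0)}$ is

$$I(\xi)=\frac{|\zeta|e^{i\xi s}}{2\pi|\xi|}\iint\hat G(y,t_0)\hat p(t_1)\,e^{i(t_0\zeta+t_1\eta)}\,e^{-it_0t_1\zeta/\xi}\,dt_0\,dt_1.\tag{2.7}$$

As $I$ is also bounded, it lies in $L^2$. By Plancherel's theorem, the conditional expectation we need is $(2\pi)^{-1}\int\hat\lambda_{k,j}I\,d\xi$.

Put $G_l=|\zeta|\zeta^l(\partial_u^lG)(y,\zeta)\,p^{(l)}(\eta)$. We claim that, for $|\xi|\ge1$ and uniformly in $(u,z)$, the $y$-derivatives of order at most $d$ of

$$I(\xi)-\frac{2\pi e^{i\xi s}}{|\xi|}\sum_{l<5d+4}\frac{i^l\,G_l}{l!\,\xi^l}\tag{2.8}$$

are $O(\omega^C|\xi|^{-d-2})$.

If $|\zeta|\le|\xi|^{1/2}$, expand the last exponential in (2.7). The remainder contributes $O(\omega^C|\xi|^{-(5d+5)/2})$. Each $y$-derivative costs at most a factor $C\omega^C|\xi|^{3/2}$, and the claim follows.

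If $|\zeta|>|\xi|^{1/2}$, every $G_l$ is $O(\omega^C|\xi|^{-M}\langle\zeta\rangle^{-M})$, together with its $y$-derivatives. Also

$$I(\xi)=e^{i\xi\rho}\int G(y,\alpha)e^{i\xi(\theta-u)\alpha}\,\hat p(\xi(1-z\alpha))\,d\alpha .$$

For each $\alpha$, either $|\alpha|\ge|\zeta|/2$ or $|1-z\alpha|\ge1/2$. So $I$ and its $y$-derivatives are $O(\omega^C|\xi|^{-M})$, and the claim holds here too.

By (2.3) there are real constants $c_l$, with $c_0=2\pi$, for which the $y$-derivatives of order at most $d$ of

$$\hat\lambda_{k,j}(\xi)I(\xi)-e^{i\xi s}\sum_lc_lG_l\,\hat\lambda_{k+1,j+l}(\xi)\tag{2.9}$$

are $O(\omega^C\langle\xi\rangle^{-d-2})$. For $|\xi|\le1$ this bound holds for each term separately. Integrating in $\xi$, we see that the conditional expectation is $|\zeta|H\Lambda_{k+1}(s)$ plus a negligible function, where

$$H(y,\zeta,s)=\psi(s)\sum_lc_l\,s^{j+l}\zeta^l(\partial_u^lG)(y,\zeta)\,p^{(l)}(\rho-s).$$

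Since $(A_2,Z_2)$ has the law of $(A_0,Z_0)$, this proves (i).

(ii) Take $k=j=0$ and $G=p$, and replace $\hat\lambda_{k,j}$ by $1$. Now $e^{i\xi y}I(\xi)$ is the conditional characteristic function of $Z_0$, and (2.9) depends on $y$ only through the factor $e^{-i\xi y}$. Invert in $L^2$ and take expectations. The amplitude is rapidly decreasing in $y$ because $\rho_0=r-y$. ∎

**Lemma 3.** *Let $k\le N-3$, and let $\rho_k,1/\rho_k,\theta_k$ be regular. For each amplitude $H$ there is an amplitude $\tilde H$ with $T_kH\simeq T_{k+1}\tilde H$. For $u\neq\theta_k$ and $v=\rho_k/(u-\theta_k)$,*

$$\tilde H(y,u,0)=2\pi\,p(u)\,p(\rho_{k+1})\,|\rho_k|^k|v|^{k+1}H(y,v,0).\tag{2.10}$$

**Proof.** Drop the index $k$ as before. Multiplying $\Theta$ by $\psi(2s/\rho)$ changes it by a negligible function, since the difference is supported in $|\rho|/4\le|s|\le1$. On the new support $|s|\le|\rho|/2$. With $\ell=L_{k+1}(u,z)$, it follows that

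$$|z|\le2|\theta-u|/|\rho|,\qquad|\ell|\le|z|/2.\tag{2.11}$$

By (2.2), $\Lambda_{k+1}(s)$ equals $|\rho\zeta|^k\Lambda_{k+1}(\ell)$ plus, when $k$ is even, a multiple of $s^k\log|\rho\zeta|$. The contribution of the second term is negligible, because $|\zeta|\log|\zeta|$ is bounded near $0$. What remains is $\Gamma\Lambda_{k+1}(\ell)$, where

$$\Gamma=|\rho|^k|\zeta|^{k+1}H(y,\zeta,s)\psi(2s/\rho).$$

Regard $\Gamma$ as a function of $(y,u,\ell)$ through $z=\ell-(\theta-u)/\rho$. It is smooth across $z=0$, since $H$ decreases rapidly in $\zeta$. Its derivatives are $O((\omega\langle u\rangle)^C)$, and by (2.11) it vanishes unless $|\ell|\le C\omega^C\langle u\rangle$.

Let $\Gamma_j(y,u)$ be its Taylor coefficients at $\ell=0$. Since $\ell^{d+1}\Lambda_{k+1}(\ell)$ is $C^d$, the function

$$\Gamma\Lambda_{k+1}(\ell)-\sum_{j\le d}\Gamma_j\lambda_{k+1,j}(\ell)$$

is negligible. Now apply Lemma 2(i) to each term of the sum. At $\ell=0$ we have $s=0$ and $\zeta=v$, which gives (2.10). ∎

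The next lemma is needed where $\rho_k$ vanishes.

**Lemma 4.** *Let $\rho=\rho_k$, $\theta=\theta_k$ and $1/\theta$ be regular, and let $H$ be an amplitude. Let $\mathcal E$ be the whole sample space if $\rho\equiv0$. Otherwise let $\mathcal E=\{|Z_1|\le R_0\langle B\rangle\}$ for some fixed $R_0$. Then $E[1_{\mathcal E}\,\psi(2\rho B/\theta)\,\Theta]$ is tame.*

**Proof.** Condition on $(B,Z_1)$ and use (2.5). The conditional expectation on $\mathcal E$ is $\int\Phi\,du$, where

$$\Phi(y,u)=p(u)\,\psi(2\rho B/\theta)\,|\zeta|\,H(y,\zeta,s)\Lambda_{k+1}(s).$$

On the support of $\Phi$ we have $|\theta+\rho B|\ge|\theta|/2$. Put

$$\nu=\frac{\rho'z+\theta'}{\theta+\rho B},\qquad\mathcal V=\partial_y+\nu u\,\partial_u,\qquad\mathcal D\Phi=\partial_y\Phi+\partial_u(\nu u\Phi).$$

From (2.5), $\mathcal Vz=\nu(z-B)$ and $\mathcal V(zs)=\nu zs$. Hence

$$\mathcal V\zeta=-\nu(1-B\zeta)\zeta,\qquad\mathcal Vs=\nu B\zeta s,\qquad\partial_u(\nu u)=\nu+\frac{\rho'(z-B)}{\theta+\rho B}.$$

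By induction, $\mathcal D^i\Phi$ is a finite sum of products of the following factors:

- $|\zeta|$, and derivatives of $p$, $\psi$ and $H$;
- some $(s\partial_s)^l\Lambda_{k+1}(s)$;
- a polynomial in $u,z,\zeta,s,B,(\theta+\rho B)^{-1}$ with regular coefficients.

If $\rho\equiv0$, then $z$ does not occur in the polynomial. Otherwise $|z|\le C\langle u\rangle\langle B\rangle$ on $\mathcal E$. In both cases

$$|\mathcal D^i\Phi|\le C(\omega\langle B\rangle)^C\langle u\rangle^{-2}(1+\log_-|zs|).$$

By (2.4), $\int|\mathcal D^i\Phi|\,du\le C(\omega\langle B\rangle)^C$.

The same bounds hold for $\Phi_\delta=(1-\psi(s/\delta))\Phi$, uniformly in $\delta$. This function is smooth, so $\partial_y^i\int\Phi_\delta\,du=\int\mathcal D^i\Phi_\delta\,du$. Letting $\delta\to0$ shows that $\int\Phi\,du$ is smooth in $y$ with the same bounds. Finally, $B$ has all moments. ∎

**Theorem 1.** *Assume (A), and let $d\ge1$. Then $f$ has a version which is $C^d$ outside $\{x_m:m\le\min(d,N-3)\}$. Moreover, $g$ is tame on all sufficiently small windows of kinds (b) and (c).*

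**Proof.** Take a small window. In kind (a), let its centre differ from the corresponding points $y_m$. Then $\rho_k$, $1/\rho_k$ and $\theta_k$ are regular for $k\le\min(d,N-3)$. Lemmas 2(ii) and 3 give $g\simeq T_kH_k$ for $k=\min(d+1,N-2)$.

If $k=d+1$, then $\Lambda_{k+1}\in C^d$, so $T_kH_k$ is tame. If $k=N-2$, it is tame by Lemmas 1(ii) and 4. ∎

## 3. Singularities of $f(x)$

We use the following form of Goldie (1991, Theorem 2.3 and Lemma 9.4). Let $A$ and $Z$ be independent. Suppose that $E|A|^\kappa=1$, $E|A|^\kappa\log^+|A|<\infty$, $P(A<0)>0$, and that $A$ has a density. Let $Z'$ have the law of $Z$, with $E|(Z'^{\pm})^\kappa-((AZ)^\pm)^\kappa|<\infty$. Then, for both signs,

$$t^\kappa P(\pm Z>t)\to\frac{E(|Z'|^\kappa-|AZ|^\kappa)}{2\kappa\,E|A|^\kappa\log|A|},\qquad t\to\infty .$$

**Lemma 5.** *There is $c_*>0$ such that $P(\pm Z_0>t)\sim c_*t^{-\kappa}$.*

**Proof.** The difference $Z_0-A_0Z_1=B$ has all moments, and $Z_1$ has all moments below $\kappa$. By Hölder's inequality, Goldie's conditions hold with $(A,Z,Z')=(A_0,Z_1,Z_0)$. For the same reason,

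$$\Delta(s)=E(|Z_0|^s-|A_0Z_1|^s)$$

is holomorphic for $0<\operatorname{Re}s<\kappa+1$. It remains to show that $\Delta(\kappa)\ne0$.

For $0<\operatorname{Re}s<\kappa$ we have $E|Z_0|^s=\Delta(s)/(1-E|A_0|^s)$, and the denominator has a simple zero at $\kappa$. Suppose that $\Delta(\kappa)=0$. Then $E|Z_0|^s$ continues analytically across $\kappa$. By Landau's theorem, the Mellin transform of a positive measure is singular at its abscissa of convergence. So $E|Z_0|^s<\infty$ for some $s>\kappa$.

Replace $A_k$ by an independent copy $A_k'$. This preserves the law of $Z_0$ and changes its value by

$$(A_k'-A_k)\,A_0\cdots A_{k-2}\,(A_{k-1}Z_{k+1}-1).$$

The $s$-th absolute moment of this change is a positive constant times $(E|A_0|^s)^{k-1}$, which tends to infinity. But it is at most $2^{s+1}E|Z_0|^s$, a contradiction. ∎

Call a smooth function $V$ a *symbol* if $|V^{(l)}(v)|\le C\langle v\rangle^{-1-l}$ for each $l\geq0$. The function $q(v)=|v|^{-1}p(1/v)$, with $q(0)=0$, is a symbol. Put

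$$Q(v)=\frac1{2\pi}\int|\tau|^\kappa\,\hat q(\tau)\,e^{i\tau v}d\tau .\tag{3.1}$$

By the next lemma $Q$ is a continuous real function. It does not depend on $b$.

**Lemma 6.** *(i) Uniformly over a bounded family of symbols,*

$$|(\tau\partial_\tau)^l\hat V(\tau)|\le C|\tau|^{-1/2}\langle\tau\rangle^{-M}.$$

*Within such a family, pointwise convergence of $V'$ implies locally uniform convergence of $\hat V$ away from $0$.*

*(ii) If $p$ is real analytic, then the zeros of $Q$ have no accumulation point in $\mathbb R\setminus\{0\}$.*

**Proof.** (i) The operator $\tau\partial_\tau$ corresponds to $V\mapsto-(vV)'$, which preserves symbols. So we may take $l=0$. For $|\tau|\ge1$, integrate by parts repeatedly. For $|\tau|<1$, split the integral at $|v|=1/|\tau|$ and integrate the outer part by parts once, which gives $O(1+\log_-|\tau|)$. The last assertion follows from $\hat V=\widehat{V'}/(i\tau)$ and dominated convergence.

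(ii) We show that $Q$ is analytic and not identically zero on each open half-line. If $\kappa$ is an even integer, then $Q=\pm q^{(\kappa)}$. This suffices, since on each half-line $q$ is analytic and is not a polynomial.

Otherwise choose an integer $l$ with $0<2l-\kappa<2$. Then $Q=\mathcal K*q^{(2l)}$, where $\mathcal K(v)$ is a nonzero multiple of $|v|^{2l-\kappa-1}$, or of $\log|v|$ if $2l-\kappa=1$. This identity is standard for Schwartz functions. It extends to $q$ by truncation and (i).

Fix $v_0\ne0$ and a small $\delta>0$, and let $v$ be near $v_0$. In $\int\mathcal K(w-v)q^{(2l)}(w)\,dw$, the part over $|w-v_0|>\delta$ is analytic in $v$. With $c=v_0+\delta-v$, the part over $(v,v_0+\delta)$ is

$$c\int_0^1\mathcal K(tc)\,q^{(2l)}(v+tc)\,dt,$$

which is also analytic. The remaining part is treated in the same way.

Finally, $q$ vanishes to infinite order at $0$. Integrating by parts $2l$ times shows that $Q(0)$ is a nonzero multiple of $\int|v|^{-\kappa-1}q(v)\,dv=E|A_0|^\kappa=1$. So $Q$ is nonzero near $0$ on both sides. ∎

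**Theorem 2.** *Assume (A), and let $0\le m\le N-4$. There are a neighbourhood $U$ of $x_m$ and a constant $C_m$, which is a strictly positive multiple of $Q(1/y_m)$, with the following properties.*

*(i) For every $\chi\in C_c^\infty(U)$, as $|\xi|\to\infty$,*

$$\widehat{\chi f}(\xi)=\big(C_m\chi(x_m)+o(1)\big)\,e^{-i\xi x_m}\,|\xi|^{-\kappa-m-2}.\tag{3.2}$$

*(ii) On $U$, the density $f$ is locally Hölder of every order below $\kappa+m+1$. If $C_m\ne0$, no polynomial approximates $f$ at $x_m$ with error $o(|x-x_m|^{\kappa+m+1})$.*

**Proof.** We work with $g$. Fix $d>\kappa+m+3$ and a small window $J$ of kind (a) around $y_m$. Lemmas 1(iii), 2(ii) and 3 give $g\simeq T_mH$. Applying (2.10) along the points $u_k$ of Lemma 1, we get

$$H_*:=H(y_m,0,0)=\prod_{k=0}^m2\pi\,p(u_k)\,p(\rho_k(y_m))\ \prod_{k=0}^{m-1}|\rho_k(y_m)|^k|u_k|^{k+1}>0.$$

Write $\rho=\rho_m$, $\theta=\theta_m$ and $s=s_m$. Since $m+3<N$, we have $\theta(y_m)=y_m\ne0$. We may therefore assume that $|\theta|\ge2/R_0$ on $J$ for some $R_0\ge1$. We may also assume that $\rho=(y-y_m)\varrho(y)$, with $\varrho$ smooth and bounded away from $0$.

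With $\mathcal E$ as in Lemma 4, write $T_mH=F_1+F_2+F_3$, where

$$F_1=E[1_{\mathcal E^c}\Theta],\qquad F_2=E[1_{\mathcal E}\psi(2\rho B/\theta)\Theta],\qquad F_3=E[1_{\mathcal E}(1-\psi(2\rho B/\theta))\Theta].$$

Lemma 4 gives $F_2\in C^d(J)$.

*Step 1: an oscillatory integral for $F_1$.* Let $H^j(y,\zeta)$ be the Taylor coefficients of $H$ at $s=0$. Up to a $C^d$ function, $F_1$ is the sum over $j\le d$ of $E[1_{\mathcal E^c}|\zeta|H^j\lambda_{m+1,j}(s)]$. Put

$$\Sigma_j(y,\xi)=E\big[1_{\mathcal E^c}\,|\zeta|\,H^j(y,\zeta)\,e^{i\xi(\theta-A_0)\zeta}\big].$$

Condition on $(B,Z_1)$, set $\epsilon=B/Z_1$ and $\tau=\xi/Z_1$, and substitute $v=1/(A_0+\epsilon)$. Then $\zeta=v/Z_1$, and

$$\Sigma_j=|\xi|^{-1}E\big[1_{\mathcal E^c}\,|\tau|\,e^{-i\tau}\,\hat V_j(-(\theta+\epsilon)\tau)\big],\qquad V_j(v)=\frac{p(1/v-\epsilon)}{|v|}\,H^j(y,v/Z_1).\tag{3.3}$$

On $\mathcal E^c$ we have $|Z_1|\ge1$, $|\epsilon|\le1/R_0$ and $|\theta+\epsilon|\ge1/R_0$. So the $V_j$ form a bounded family of symbols, and so do their $y$-derivatives of any fixed order.

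By Lemma 5, $P(|\tau|\le t)\le C(t/|\xi|)^\kappa$ for all $t>0$. Lemma 6(i) and a dyadic decomposition in $\tau$ now give, for large $M$,

$$|\partial_y^i(\xi\partial_\xi)^l\Sigma_j|\le C|\xi|^{-1}E\big[|\tau|^{1/2}\langle\tau\rangle^{-M}\big]\le C|\xi|^{-\kappa-1}.\tag{3.4}$$

For bounded $\xi$, the definition of $\Sigma_j$ shows that its $y$-derivatives are bounded. By Plancherel's theorem, the $j$-th term of $F_1$ equals $(2\pi)^{-1}\int\hat\lambda_{m+1,j}\Sigma_je^{i\xi\rho}d\xi$. Discard the low frequencies and rescale $\xi$ by $\varrho$. Up to a $C^d$ function, this gives

$$F_1(y)=\frac1{2\pi}\int S(y,\xi)e^{i\xi(y-y_m)}d\xi,\qquad S(y,\xi)=\frac1{|\varrho|}\sum_{j\le d}\big((1-\psi)\hat\lambda_{m+1,j}\Sigma_j\big)(y,\xi/\varrho).\tag{3.5}$$

By (2.3) and (3.4),

$$|\partial_y^i\partial_\xi^lS|\le C\langle\xi\rangle^{-\kappa-m-2-l}.\tag{3.6}$$

*Step 2: the leading term.* By Lemma 5, as $|\xi|\to\infty$ the measures $|\xi|^\kappa P(\tau\in\cdot)$ converge vaguely on $\mathbb R\setminus\{0\}$ to $\kappa c_*|\tau|^{\kappa-1}d\tau$. The dyadic bound used in (3.4) shows that very small and very large $|\tau|$ contribute uniformly little to $|\xi|^{\kappa+1}\Sigma_0$.

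The event $\{|B|>|\xi|^{1/2}\}$ has probability $o(|\xi|^{-\kappa})$. Outside it, and for $\tau$ in a compact subset of $\mathbb R\setminus\{0\}$, the event $\mathcal E^c$ holds for large $|\xi|$, and $\epsilon$ and $1/Z_1$ tend to $0$ uniformly. At $y=y_m$, Lemma 6(i) then gives $\hat V_0\to H_*\hat q$. Hence

$$|\xi|^{\kappa+1}\Sigma_0(y_m,\xi)\to\kappa c_*H_*\int|\tau|^\kappa e^{-i\tau}\hat q(-y_m\tau)\,d\tau=2\pi\kappa c_*H_*|y_m|^{-\kappa-1}Q(1/y_m).$$

The terms of $S$ with $j\ge1$ have lower order. Therefore

$$|\xi|^{\kappa+m+2}S(y_m,\xi)\to\tilde C_m:=2\pi\kappa c_*H_*\,|\rho'(y_m)|^{\kappa+m+1}\,|y_m|^{-\kappa-1}\,Q(1/y_m).\tag{3.7}$$

*Step 3: the term $F_3$.* Its integrand vanishes unless $|B|\ge|\theta|/(4|\rho|)$. This event has probability $O(|y-y_m|^M)$. By (2.6) and the Cauchy–Schwarz inequality, $F_3=O(|y-y_m|^M)$ for $y\ne y_m$.

Now take the window of kind (b) around $y_m$. There $g$ is tame by Theorem 1, and $F_1$ is tame by integration by parts in (3.5). So $F_3$ has a tame version. On an interval of length $\delta$, the Landau–Kolmogorov inequality for sup norms reads

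$$\|F^{(i)}\|\le C\big(\delta^{-i}\|F\|+\|F\|^{1-i/d}\|F^{(d)}\|^{i/d}\big),\qquad i<d.\tag{3.8}$$

Apply it on $y_m\pm[\delta,2\delta]$. It shows that the derivatives of $F_3$ of order below $d$ tend to $0$ at $y_m$. So $F_3$ extends to a $C^{d-1}$ function near $y_m$.

*Step 4: conclusion.* Let $\chi$ be smooth and supported near $y_m$. All terms other than the integral in (3.5) contribute $O(|\xi|^{1-d})$ to $\widehat{\chi g}(\xi)$. That integral contributes

$$\frac{e^{-i\xi y_m}}{2\pi}\int\tilde S(t,\xi-t)\,dt,\qquad\tilde S(t,\xi)=\int\chi(y)S(y,\xi)e^{-it(y-y_m)}dy .$$

By (3.6), $|\partial_\xi\tilde S(t,\xi)|\le C\langle t\rangle^{-M}\langle\xi\rangle^{-\kappa-m-3}$. Replacing $\xi-t$ by $\xi$ therefore costs $O(|\xi|^{-\kappa-m-3})$, and leaves $e^{-i\xi y_m}\chi(y_m)S(y_m,\xi)$. Together with (3.7), this proves (i) with $C_m=|a/b|^{\kappa+m+2}\tilde C_m$.

The first assertion of (ii) follows by Fourier inversion. For the second, take $\chi=1$ near $x_m$, and take $\Psi\neq0$ with $0\le\hat\Psi\in C_c^\infty(1,2)$. By (3.2), for some $c>0$,

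$$t\int(\chi f)(x)\,\Psi(t(x_m-x))\,dx\sim c\,C_m\,t^{-\kappa-m-1},\qquad t\to\infty.$$

All moments of $\Psi$ vanish. A polynomial approximation as in (ii) would therefore make the left side $o(t^{-\kappa-m-1})$, which is impossible. ∎

By the *singular set* of $f$ we mean the complement of the largest open set on which $f$ is $C^\infty$.

**Theorem 3.** *Assume (A), and let the noise density be real analytic.*

*(i) If $D<0$ or $D\ge4$, then $x_m$ converges. The singular set lies in the closure of the orbit, and contains the limit and all but finitely many $x_m$.*

*(ii) If $0<D<4$ and the model is resonant, the singular set has at most $N-2$ points.*

*(iii) If $0<D<4$ and the model is nonresonant, the singular set is $\mathbb R$.*

*(iv) Fix $\phi$, $a$ and the noise law. For all but countably many $b$, the model is nonresonant and $C_m\ne0$ for every $m$.*

**Proof.** By Theorem 1, the singular set lies in the closure of the orbit. This proves (ii). In the nonresonant case, Theorem 2 shows that it contains every $x_m$ with $Q(1/y_m)\ne0$.

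In case (i), the distinct points $1/y_m$ converge to a nonzero limit. By Lemma 6(ii), only finitely many of them are zeros of $Q$. In case (iii), the points $1/y_m$ are dense, and they remain dense after the zeros of $Q$ are removed. Since the singular set is closed, (i) and (iii) follow.

For (iv), note that $D$ is an injective function of $b$ and that only countably many $D$ are resonant. Each $y_m$ is a rational function of $D$. It is nonconstant, because $y_m\sim-D$ as $D\to\infty$. Finally, $Q$ does not depend on $b$ and has countably many zeros. ∎

## 4. Convergence Rates of $f_n(x)$

**Theorem 4.** *Assume (A), and let the model be nonresonant. Then*

$$\hat f(\xi)=(C_0+o(1))\,e^{-i\xi x_0}\,|\xi|^{-\kappa-2},\qquad x_0=-\phi(1-b)/a.\tag{4.1}$$

*In particular, $f$ has bounded continuous derivatives of all orders below $\kappa+1$. If $C_0\ne0$ and $k\ge1$ is an integer, then $f$ is $k+1$ times differentiable if and only if $E|X_t|^k<\infty$.*

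**Proof.** Fix $d>\kappa+3$, and put $F=g-g_*=T_0H_0$ as in Lemma 2(ii). By (2.6), $F(y)=O(|y|^{-M})$ at infinity, and by Theorem 1 it is tame there. Applying (3.8) on unit intervals shows that its derivatives of order below $d$ decrease rapidly.

Choose cutoffs $\chi_0,\dots,\chi_d$ with small disjoint supports and with $\chi_m=1$ near $y_m$. The functions $g_*$, $\chi_mg_*$ and $(1-\sum\chi_m)F$ all have Fourier transforms that are $O(|\xi|^{1-d})$. Theorem 2 applies to each $\chi_mg$, and the terms with $m\ge1$ are $o(|\xi|^{-\kappa-2})$. This proves (4.1).

By Lemma 5, $E|X_t|^k<\infty$ exactly when $k<\kappa$. In that case (4.1) gives $f\in C^{k+1}$. If $k\ge\kappa$ and $C_0\neq0$, a derivative of order $k+1$ at $x_0$ would contradict Theorem 2(ii). ∎

**Remark 1.** For centred noise of variance $\sigma^2$, the condition $\phi^2+a^2\sigma^2<1$ used by Li, Lu and Chai means $\kappa>2$. Under (A) and nonresonance, $f$ then has three bounded derivatives, so their smoothness assumption holds. The next theorem shows how much can be gained from kernels of higher order.

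**Theorem 5.** *Assume (A), let the model be nonresonant, and let $C_0\ne0$. Put $\beta=2\kappa+4$. Then*

$$\inf_{K\in L^2,\ h_n>0}E\int(f_n-f)^2dx\ \sim\ \frac{|C_0|^{2/\beta}}{\beta\sin(\pi/\beta)}\;n^{-(2\kappa+3)/(2\kappa+4)}.$$

*The kernel and bandwidth are nonrandom, but may depend on $n$ and on the model.*

**Proof.** For $k\ge1$ let $\gamma_k(\xi)=\operatorname{Cov}(e^{i\xi Z_0},e^{i\xi Z_k})$. Condition on $A_1,A_2,\dots$. Since $g$ is bounded,

$$|\gamma_k(\xi)|\le2E|\hat p(\xi Z_1)|\le C/|\xi| .$$

Next fix $0<\delta<\min(1,\kappa)$, so that $\mu=E|A_0|^\delta<1$. The first $k-1$ terms of the series (1.3) are independent of $Z_k$, and the remainder has $\delta$-th absolute moment $O(\mu^k)$. So we also have $|\gamma_k(\xi)|\le C|\xi|^\delta\mu^k$.

Thus $\sum_k|\gamma_k(\xi)|$ is bounded and tends to $0$ as $|\xi|\to\infty$. It follows that

$$\Delta_n(\xi):=n^{-1}\operatorname{Var}\Big(\sum_{j=1}^ne^{-i\xi X_j}\Big)$$

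is bounded and tends to $1$ as $|\xi|\to\infty$, both uniformly in $n$.

Absorb the bandwidth into $K$. By Plancherel's theorem, the risk is

$$\frac1{2\pi}\int\big(|\hat K|^2\Delta_n/n+|1-\hat K|^2|\hat f|^2\big)\,d\xi .$$

As in Watson and Leadbetter (1963), we minimize pointwise, reading $0/0$ as $0$. The minimizer $\hat K=n|\hat f|^2/(n|\hat f|^2+\Delta_n)$ is real, even and square integrable. The minimum is

$$\frac1{2\pi n}\int\frac{n|\hat f|^2\Delta_n}{n|\hat f|^2+\Delta_n}\,d\xi .$$

Substitute $\xi=(nC_0^2)^{1/\beta}t$. By (4.1), the integrand tends to $(1+|t|^\beta)^{-1}$ and is bounded by $C\min(1,|t|^{-\beta})$. The result follows from

$$\int(1+|t|^\beta)^{-1}dt=\frac{2\pi}{\beta\sin(\pi/\beta)}.\qquad∎$$

## 5. Numerical Example

Li, Lu and Chai simulate (1.2) with $\phi=0.4$, $a=b=0.5$ and uniform noise, which (A) does not cover. We keep their $\phi$ and $a$, take standard Gaussian noise, and vary $b$:

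$$X_t=(0.4+0.5e_t)X_{t-1}+e_t-be_{t-1}.\tag{5.1}$$

Here $EA_0^6\approx0.784$ and $E|A_0|^7\ge EA_0^7\approx1.132$. So $6<\kappa<7$ for every $b$. Formula (1.4) and Theorem 3 give the following table.

| $b$ | $D$ | Orbit | Singular set |
|---|---|---|---|
| $1/2$ | $-0.6$ | $-0.4,\ 0.6,\ -0.025,\ 0.215,\dots\to0.131$ | countably infinite |
| $-3/7$ | $2$ | $-8/7,\ -2$ | at most two points |
| $-1/2$ | $1.8$ | $-1.2,\ -2.2,\ -3.45,\ 2.8,\dots$ | all of $\mathbb R$ |

The second row is resonant, with $N=4$. In the third row $2\cos2\vartheta=D-2=-1/5$ is not an algebraic integer, so $\vartheta/\pi$ is irrational. By Theorems 3 and 4, the Gaussian-driven process

$$X_t=(0.4+0.5e_t)X_{t-1}+e_t+0.5e_{t-1}$$

therefore has a marginal density with seven bounded continuous derivatives, which is infinitely differentiable on no interval.

## References

Buraczewski, D., Damek, E., Guivarc'h, Y., Hulanicki, A. and Urban, R. (2009). Tail-homogeneity of stationary measures for some multidimensional stochastic recursions. *Probability Theory and Related Fields*, **145**, 385–420.

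Goldie, C. M. (1991). Implicit renewal theory and tails of solutions of random equations. *Annals of Applied Probability*, **1**, 126–166.

Granger, C. W. J. and Andersen, A. P. (1978). *An Introduction to Bilinear Time Series Models.* Vandenhoeck & Ruprecht, Göttingen.

Hörmander, L. (1983–85). *The Analysis of Linear Partial Differential Operators*, Vols. I and III. Springer, Berlin.

Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Mathematica*, **131**, 207–248.

Leckey, K. (2016). On densities for solutions to stochastic fixed point equations. arXiv:1604.05787.

Li, Z.-Y., Lu, Z. and Chai, G.-X. Nonparametric estimation of density function for sample process under mixing condition. Manuscript.

Roitershtein, A. (2007). One-dimensional linear recursions with Markov-dependent coefficients. *Annals of Applied Probability*, **17**, 572–608.

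Wang, S. R., An, H. Z. and Tong, H. (1983). On the distribution of a simple stationary bilinear process. *Journal of Time Series Analysis*, **4**, 209–216.

Watson, G. S. and Leadbetter, M. R. (1963). On the estimation of the probability density, I. *Annals of Mathematical Statistics*, **34**, 480–491.

Zhang, Z. and Tong, H. (2001). On some distributional properties of a first-order nonnegative bilinear time series model. *Journal of Applied Probability*, **38**, 659–671.
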